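# W-Mappings of an Infinite Family of Strict Pseudocontractions without Preliminary Averaging: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before strict pseudocontractions are nested in a W-mapping, they are usually averaged with the identity so that they become nonexpansive. We determine when this step can be weakened or omitted. For prescribed pseudocontractivity constants, averaging parameters, and weights in $(0,1)$, we give a necessary and sufficient condition under which the W-mapping of every infinite family with a common fixed point in a Hilbert space exists and has exactly the common fixed points. Its main part is the nonnegativity of an explicit Jacobi matrix. For unaveraged $\mu$-strict pseudocontractions, $0<\mu<1$, and a constant weight $\gamma$, the condition is $\gamma\le((1-\mu)/(1+\mu))^2$. Up to this value the W-mapping is averaged. Beyond it, every closed subset of the plane containing the origin is the fixed point set of the W-mapping of a family whose only common fixed point is the origin. We also characterize the Banach spaces in which a small constant weight can replace the averaging, and the W-mapping parameters for which a hybrid extragradient-like scheme converges for all admissible data.

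## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, unless a Banach space is specified. We write $P_C$ for the metric projection and $F(T)$ for the fixed point set of $T$. For a real number $\kappa<1$, call $S:C\to C$ *$\kappa$-strict* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.\tag{1.1}$$

For $0\le\kappa<1$ these are the strict pseudocontractions. The case $\kappa=0$ gives the nonexpansive mappings, and $\kappa<0$ gives the averaged mappings.

Fix numbers $\mu_k,\theta_k\in[0,1)$ and $\gamma_k\in(0,1)$ for $k\ge1$. By a *family* we mean a sequence of $\mu_k$-strict mappings $T_k:C\to C$ with a common fixed point. The phrase "every family" includes every choice of $H$ and $C$. Define

$$\begin{gathered}S_k=\theta_kI+(1-\theta_k)T_k,\qquad U_{n,n+1}=I,\\ U_{n,k}=(1-\gamma_k)I+\gamma_kS_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\end{gathered}\tag{1.2}$$

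The pointwise strong limit $W$ of $W_n$, when it exists, is the *W-mapping* of the family.

In 2001, Shimoji and Takahashi [1] proved that $W$ exists and $F(W)=\bigcap_kF(S_k)$ when the $S_k$ are nonexpansive, the space is strictly convex, and $\sup_k\gamma_k<1$. The convergence is uniform on bounded sets [2]. In 2011, S. Wang [3] applied the construction to strict pseudocontractions by requiring

$$\theta_k\ge\mu_k,\qquad k\ge1,\tag{1.3}$$

which makes each $S_k$ nonexpansive. In 2012, Y. Wang, Xu, and Fang [4] used these mappings, again under (1.3), in a hybrid extragradient-like method. Recently, Sulaver [5] showed that the limit exists for all nonexpansive families in Hilbert spaces exactly when $\prod_k\gamma_k=0$.

A separate line of work shows that an expansive factor in a product can be offset by sufficiently averaged factors; see Bartz, Dao, and Phan [6], Giselsson and Moursi [7], and Cegielski [8].

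The construction in [3, 4] averages twice at every level, once with $\theta_k$ and once with $\gamma_k$. This suggests a question: *when can the weights $\gamma_k$ do the work of (1.3)?*

It is not enough to make each level a contraction in its inner argument. On $\mathbb C=\mathbb R^2$, multiplication by each of

$$T_1=\frac{44+12\mathrm i}{45},\qquad T_2=-\frac{3+24\mathrm i}{13},\qquad T_3=-1+2\mathrm i$$

is $\frac12$-strict and hence $3$-Lipschitz. With $\theta_k=0$ and $\gamma_k=\frac14$, one finds $U_{3,3}=(1+\mathrm i)/2$, $U_{3,2}=(99-27\mathrm i)/104$, and $W_3=I$. Yet the only common fixed point is $0$.

To state the answer, put $\kappa_0=0$, $\Gamma_0=1$, and

$$\kappa_k=\frac{\mu_k-\theta_k}{1-\theta_k},\qquad\Gamma_k=\gamma_1\cdots\gamma_k.$$

Let $J$ be the infinite symmetric tridiagonal matrix with entries

$$J_{k,k}=1-\kappa_k-\gamma_k(1+\kappa_{k-1}),\qquad J_{k,k+1}=\kappa_k\sqrt{\gamma_{k+1}}.\tag{1.4}$$

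Let $J'$ be $J$ without its first row and column. We write $J\ge0$ when all finite principal sections are positive semidefinite. Our conditions are:

**(C1)** $J'\ge0$ and $J_{2,2}>0$.

**(C2)** $\Gamma_k\to0$ or $\sum_k(1-\kappa_k)^{-1}<\infty$.

We prove that $W$ exists and $F(W)=\bigcap_kF(T_k)$ for every family if and only if (C1) and (C2) hold. We then find the best constant in (1.1) for the mappings $W_n$, describe what happens when $J'\ge0$ fails, and treat constant weights in Banach spaces. Section 4 shows that the scheme of [4] converges for all admissible data if and only if $J\ge0$.

## 2. Preliminaries

The first lemma is standard.

**Lemma 2.1.** *A mapping $S$ is $\kappa$-strict if and only if $N=\kappa I+(1-\kappa)S$ is nonexpansive. In that case $S$ is Lipschitz with constant $(1+|\kappa|)/(1-\kappa)$, and $\|Sy-y\|\le2\|y-q\|/(1-\kappa)$ for $q\in F(S)$.*

*Proof.* Use the identity $\|\kappa a+(1-\kappa)b\|^2=\kappa\|a\|^2+(1-\kappa)\|b\|^2-\kappa(1-\kappa)\|a-b\|^2$ and the formula $S=(N-\kappa I)/(1-\kappa)$. □

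We have $\kappa_kI+(1-\kappa_k)S_k=\mu_kI+(1-\mu_k)T_k$. Thus $T_k$ is $\mu_k$-strict exactly when $S_k$ is $\kappa_k$-strict, and $F(S_k)=F(T_k)$. When $C=H$, we may therefore specify a family by its mappings $S_k$. Put

$$L_k=\frac{1+|\kappa_k|}{1-\kappa_k},$$

so that $L_k=1$ when $\kappa_k\le0$.

For a sequence $v=(v_k)_{k\ge1}$ in a Hilbert space, define

$$\begin{aligned}E_k(v)&=\frac{\|v_k\|^2-\|v_{k+1}\|^2-\kappa_k\|v_k-v_{k+1}\|^2}{\Gamma_k},&&k\ge1,\\ D_k(v)&=\frac{v_k-\kappa_k(v_k-v_{k+1})}{\Gamma_k}-\frac{v_k-\kappa_{k-1}(v_{k-1}-v_k)}{\Gamma_{k-1}},&&k\ge2.\end{aligned}$$

If $v$ is finitely supported, put $E(v)=\sum_kE_k(v)$. Then $2D_k(v)$ is the gradient of $E$ with respect to $v_k$. For real sequences, expansion gives

$$E(v)=v_1^2+\langle J\xi,\xi\rangle,\qquad\xi_k=v_k/\sqrt{\Gamma_k}.\tag{2.1}$$

Inequalities for this quadratic form pass to vector sequences by taking coordinates. Hence, if $J'\ge0$, every finitely supported $v$ with $v_1=0$ satisfies

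$$E(v)\ge0,\qquad\|D_k(v)\|^2\le\frac{J_{k,k}}{\Gamma_k}E(v)\quad(k\ge2).\tag{2.2}$$

The second inequality is the Cauchy–Schwarz inequality for $E$.

Given a family and $x\in C$, let $v^n(x)$ be the sequence

$$v_k^n(x)=\Gamma_{k-1}(U_{n,k}x-x)\quad(k\le n),\qquad v_k^n(x)=0\quad(k>n).$$

Then $v_1^n(x)=W_nx-x$, and for $k\le n$,

$$U_{n,k+1}x=x+\frac{v^n_{k+1}(x)}{\Gamma_k},\qquad S_kU_{n,k+1}x=x+\frac{v^n_k(x)}{\Gamma_k}.\tag{2.3}$$

The letter $q$ will denote a common fixed point, so that $v^n(q)=0$.

**Lemma 2.2.** *Let $x,x'\in C$ and $d=v^m(x)-v^n(x')$. Then*

$$E_k(d)\le2\langle x-x',d_{k+1}-d_k\rangle\tag{2.4}$$

*for $k\le\min\{m,n\}$, and for all $k$ if $m=n$. In particular,*

$$\sum_{k\ge l}E_k(v^m(x))\le-2\langle x-q,v_l^m(x)\rangle,\qquad l\ge1.\tag{2.5}$$

*Proof.* Apply (1.1) to $S_k$ at $U_{m,k+1}x$ and $U_{n,k+1}x'$. By (2.3),

$$\Big\|x-x'+\frac{d_k}{\Gamma_k}\Big\|^2\le\Big\|x-x'+\frac{d_{k+1}}{\Gamma_k}\Big\|^2+\frac{\kappa_k}{\Gamma_k^2}\|d_k-d_{k+1}\|^2.$$

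Expanding gives (2.4). Both sides of (2.4) vanish when $k>m=n$. Taking $x'=q$ and summing gives (2.5). □

**Lemma 2.3.** *Assume $J'\ge0$. If $j\ge1$ and $\kappa_j\ge0$, then*

$$\|v_k^n(x)\|\le2\Gamma_j\|x-q\|\qquad(k>j,\ n\ge1).\tag{2.6}$$

*Whether or not such a $j$ exists, for each $k$ there is $M_k$ such that $\|v_k^n(x)\|\le M_k\|x-q\|$ for all $n$ and $x$.*

*Proof.* Write $v=v^n(x)$. Replace the entries with indices $1,\dots,j$ by $0$, and those with indices $j+1,\dots,k$ by $v_k$. For the resulting sequence $\tilde v$, (2.2) and (2.5) give

$$0\le E(\tilde v)\le-\frac{1+\kappa_j}{\Gamma_j}\|v_k\|^2+2\|x-q\|\,\|v_k\|.$$

This proves (2.6). The indices $k\le j$ are covered by downward induction, since (2.3) gives

$$\|v_k\|\le L_k\|v_{k+1}\|+(1+L_k)\|x-q\|.$$

If no such $j$ exists, all $U_{n,k}$ are nonexpansive and $M_k=2$ works. □

The next lemma handles the boundary of condition (C1), where the form $E$ degenerates.

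**Lemma 2.4.** *Assume (C1). Let $e,v_1,v_2,\dots$ be vectors in a Hilbert space such that $v_1=0$ and*

$$E_k(v)=2\langle e,v_{k+1}-v_k\rangle\quad(k\ge1),\qquad D_k(v)=0\quad(k\ge2).$$

*Then $v_k=0$ for every $k$.*

*Proof.* Otherwise there is $l\ge1$ with $v_1=\dots=v_l=0$ and $v_{l+1}=u\ne0$. The equality for $E_l$ reads

$$2\langle e,u\rangle=-\frac{1+\kappa_l}{\Gamma_l}\|u\|^2.\tag{2.7}$$

Whenever $v_{l+1}=\dots=v_j=u$, adding the equations $D_{l+1}(v)=\dots=D_j(v)=0$ gives

$$\frac{u-\kappa_j(u-v_{j+1})}{\Gamma_j}=\frac{1+\kappa_l}{\Gamma_l}\,u.\tag{2.8}$$

If also $v_{j+1}=u$ or $\kappa_j=0$, this forces $\Gamma_j(1+\kappa_l)=\Gamma_l$. Since $(\Gamma_j)$ is strictly decreasing, that equation holds for at most one $j$. In particular, the run of entries equal to $u$ is finite. Let $j$ now be its last index.

Suppose $\kappa_j=0$. The preceding observation gives $j=l+1$ and $\gamma_{l+1}(1+\kappa_l)=1$, so $\kappa_l>0$. If $l\ge2$, then $D_l(v)=\kappa_lu/\Gamma_l\ne0$. If $l=1$, then $J_{2,2}=0$. Both are excluded, so $\kappa_j\ne0$.

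By (2.8), $v_{j+1}=tu$ for some real $t\ne1$. The equality for $E_j$, together with (2.7), gives

$$\frac{1+t-\kappa_j(1-t)}{\Gamma_j}=\frac{1+\kappa_l}{\Gamma_l}.\tag{2.9}$$

Comparing (2.8) and (2.9), we obtain $t=0$.

Let $\chi$ be the indicator sequence of $\{l+1,\dots,j\}$. By (2.9),

$$E(\chi)=\frac{1-\kappa_j}{\Gamma_j}-\frac{1+\kappa_l}{\Gamma_l}=0.$$

But $D_{j+1}(\chi)=\kappa_j/\Gamma_j\ne0$, contrary to (2.2). □

Our examples are multiplications by complex numbers. Such mappings were used to prove the sharpness of composition rules by Huang, Ryu, and Yin [9].

**Lemma 2.5.** *Let $H$ be a complex Hilbert space, regarded as a real one. Let $g$ be a real sequence with $g_k=0$ for $k>N$, and let $\eta>0$. For every sufficiently small $\varepsilon>0$ there are $\zeta_1,\dots,\zeta_N\in\mathbb C$ with $|\kappa_k+(1-\kappa_k)\zeta_k|<1$ such that the family $S_k=\zeta_kI$ for $k\le N$, $S_k=I$ for $k>N$, satisfies*

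$$W_n=\Big(1+\mathrm i\varepsilon g_1-\frac{\varepsilon^2}2\big(E(g)+\eta\big)\Big)I,\qquad n\ge N.\tag{2.10}$$

*Moreover, $F(T_1)=\{0\}$.*

*Proof.* For $1\le k\le N+1$, put

$$r_k=-\frac12\sum_{l=k}^N\Big(E_l(g)+\frac\eta N\Big),\qquad v_k=\mathrm i\varepsilon g_k+\varepsilon^2r_k.$$

For small $\varepsilon$ and $k\le N$, define $\zeta_k=(\Gamma_k+v_k)/(\Gamma_k+v_{k+1})$. Downward induction gives $U_{n,k}=(1+v_k/\Gamma_{k-1})I$, and hence (2.10).

For small $\varepsilon$ we also have

$$E_k(v)=\varepsilon^2E_k(g)+\varepsilon^4E_k(r)<\varepsilon^2\Big(E_k(g)+\frac\eta N\Big)=2\operatorname{Re}(v_{k+1}-v_k).$$

This is equivalent to $|\zeta_k|^2<1+\kappa_k|1-\zeta_k|^2$, that is, to $|\kappa_k+(1-\kappa_k)\zeta_k|<1$. In particular, $\zeta_1\ne1$. □

## 3. Characterization Theorems

**Theorem 3.1.** *Let $\mu_k,\theta_k\in[0,1)$ and $\gamma_k\in(0,1)$.*

(i) *Condition (C1) holds if and only if $F(W_n)=\bigcap_{k\le n}F(T_k)$ for every $n$ and every family. In that case, if $(x_n)\subset C$ is bounded and $\|x_n-W_nx_n\|\to0$, then $\|x_n-T_kx_n\|\to0$ for each $k$.*

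(ii) *Conditions (C1) and (C2) hold if and only if, for every family, $W$ exists and $F(W)=\bigcap_kF(T_k)$. In that case $W_n\to W$ uniformly on bounded sets.*

*In both parts, the conditions are already necessary for linear families in the plane.*

*Proof.* Steps 1 and 2 give sufficiency, and Steps 3 and 4 give necessity.

*Step 1 (approximate fixed points).* Assume (C1). Let $(x_n)$ be bounded, let $m_n$ be positive integers, and write $v^{(n)}=v^{m_n}(x_n)$. We claim that

$$v_1^{(n)}\to0\quad\Longrightarrow\quad v_k^{(n)}\to0\ \text{ for every }k.\tag{3.1}$$

By Lemma 2.3, each sequence $(v_k^{(n)})_n$ is bounded. By Lemma 2.2, the numbers

$$\sigma_k^{(n)}=2\langle x_n-q,v_{k+1}^{(n)}-v_k^{(n)}\rangle-E_k(v^{(n)})$$

are nonnegative. Let $\tilde v^{(n)}$ be $v^{(n)}$ with its first entry replaced by zero. If $v_1^{(n)}\to0$, then

$$E(\tilde v^{(n)})+\sum_k\sigma_k^{(n)}=-2\langle x_n-q,v_1^{(n)}\rangle+E_1(\tilde v^{(n)})-E_1(v^{(n)})\longrightarrow0.$$

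All terms on the left are nonnegative. Hence $\sigma_k^{(n)}\to0$ for every $k$, and (2.2) gives $D_k(\tilde v^{(n)})\to0$ for $k\ge2$.

Suppose that (3.1) fails at an index $k_0$. Choose a subsequence along which $\|v_{k_0}^{(n)}\|$ has a positive limit and all inner products among $x_n-q,v_1^{(n)},v_2^{(n)},\dots$ converge. The limiting Gram matrix is positive semidefinite, so it is realized by vectors $e,v_1,v_2,\dots$ in some Hilbert space. These vectors satisfy the hypotheses of Lemma 2.4, but $v_{k_0}\ne0$. This contradiction proves (3.1).

For $k\le m_n$, (2.3) gives

$$\|S_kx_n-x_n\|\le\Gamma_k^{-1}\big(\|v_k^{(n)}\|+L_k\|v_{k+1}^{(n)}\|\big).$$

Taking $m_n=n$ proves the last assertion of (i). Taking $x_n$ and $m_n$ constant gives $F(W_n)\subset\bigcap_{k\le n}F(T_k)$. Taking $x_n=x$ and $m_n=n$ gives $F(W)\subset\bigcap_kF(T_k)$ whenever $W$ exists. The reverse inclusions follow from (1.2).

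*Step 2 (existence of $W$).* Assume (C1) and (C2). For $m>n$, put $d=v^m(x)-v^n(x)$. By (2.3),

$$d_1=W_mx-W_nx,\qquad\|d_k\|\le L_k\|d_{k+1}\|\quad(k\le n).\tag{3.2}$$

First suppose that $\kappa_k\ge0$ for infinitely many $k$. The series in (C2) then diverges, so $\Gamma_k\to0$. Fix $l\ge1$ with $\kappa_l\ge0$. For $n>l$, let $j(n)$ be the largest index $j\le n$ with $\kappa_j\ge0$.

Apply (2.2) to $d$ with its first $l$ entries replaced by zero. We have $E_k(d)\le0$ for $k\le n$ by (2.4), and $d_k=v_k^m(x)$ for $k>n$. Therefore (2.5) and (2.6) give

$$\frac{\|d_{l+1}\|^2}{\Gamma_l}\le\sum_{k>l}E_k(d)\le2\|x-q\|\,\|v_{n+1}^m(x)\|\le4\Gamma_{j(n)}\|x-q\|^2.$$

By (3.2),

$$\|W_mx-W_nx\|\le2L_1\cdots L_l\sqrt{\Gamma_l\Gamma_{j(n)}}\,\|x-q\|.$$

Now suppose that $\kappa_k<0$ for all $k>l$. Then $U_{m,k}$ is nonexpansive for $k>l$. For $n\ge l$, this gives $\|v_{n+1}^m(x)\|\le2\Gamma_n\|x-q\|$. Also, Lemma 2.1 and (2.3) give

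$$\|v_k^m(x)-v_{k+1}^m(x)\|\le\frac{2\|x-q\|}{1-\kappa_k},\qquad k>l.$$

Since $L_k=1$ for $k>l$, (3.2) yields

$$\|W_mx-W_nx\|\le2L_1\cdots L_l\min\Big\{\Gamma_n,\sum_{k>n}\frac1{1-\kappa_k}\Big\}\|x-q\|.$$

In both cases, $(W_n)$ is uniformly Cauchy on bounded sets.

*Step 3 (necessity of (C1)).* If $J'\ge0$ fails, choose a finitely supported real $g$ with $g_1=0$ and $E(g)<0$. Lemma 2.5 with $\eta=-E(g)$ gives $W_n=I$ for all large $n$, although $F(T_1)=\{0\}$.

If $J'\ge0$ and $J_{2,2}=0$, then $J_{2,3}=0$. Thus $\kappa_2=0$ and $\gamma_2=1/(1+\kappa_1)$, with $\kappa_1>0$. Take $S_1=-L_1I$, $S_2=-I$, and $S_k=I$ for $k\ge3$. For $n\ge2$ we obtain $U_{n,2}=-I/L_1$, and again $W_n=I$.

*Step 4 (necessity of (C2)).* Suppose that (C2) fails. Put

$$c_k=\min\Big\{\frac12,\frac1{1-\kappa_k}\Big\},\qquad\phi_k=\frac1{1+c_1+\dots+c_k},\qquad\zeta_k=1+c_k(e^{\mathrm i\phi_k}-1).$$

The number $\kappa_k+(1-\kappa_k)\zeta_k$ is a convex combination of $1$ and $e^{\mathrm i\phi_k}$. Thus $S_k=\zeta_kI$ is $\kappa_k$-strict on $\mathbb C$.

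Since $\sum c_k=\infty$, the Abel–Dini theorem gives $\sum c_k\phi_k=\infty$ and $\sum c_k\phi_k^2<\infty$. Moreover, $\log\zeta_k=\mathrm ic_k\phi_k+O(c_k\phi_k^2)$. Hence the products $Z_n=\zeta_1\cdots\zeta_n$ have moduli tending to a positive limit, while their arguments tend to infinity with increments tending to zero. So $(Z_n)$ is bounded and divergent. With $Z_0=1$,

$$W_n1=\sum_{k=0}^{n-1}(\Gamma_k-\Gamma_{k+1})Z_k+\Gamma_nZ_n.$$

The sum converges absolutely and $\lim\Gamma_n>0$. Therefore $(W_n1)$ diverges. □

For the next result, put

$$\omega=\inf\{E(g):\ g\text{ real and finitely supported},\ g_1=1\}\in[-\infty,\infty).$$

By (2.1), homogeneity, and continuity in $g_1$, we have $J\ge0$ if and only if $\omega\ge1$.

**Theorem 3.2.** (i) *For a real number $\kappa$, all the mappings $W_n$ of every family satisfy inequality (1.1) if and only if $\kappa\ge1-\omega$. In particular, they are all nonexpansive if and only if $J\ge0$.*

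(ii) *Suppose that $J'\ge0$ fails, and let $H\ne\{0\}$ be a complex Hilbert space, regarded as a real one. There are $N$ and $\delta>0$ with the following property. For every nonexpansive $G:H\to H$ with $G0=0$, some family on $H$ satisfies*

$$\bigcap_kF(T_k)=\{0\},\qquad W_n=I+\delta G\quad(n\ge N).$$

*Consequently, every closed set $Z\subset H$ containing $0$ equals $F(W)$ for such a family.*

*Proof.* (i) If $\omega$ is finite, then $E(d)\ge\omega\|d_1\|^2$ for every finitely supported $d$. Take $d=v^n(x)-v^n(x')$ and sum (2.4). This gives $\omega\|d_1\|^2\le-2\langle x-x',d_1\rangle$, and hence

$$\|W_nx-W_nx'\|^2=\|x-x'+d_1\|^2\le\|x-x'\|^2+(1-\omega)\|d_1\|^2.$$

Conversely, suppose $\kappa<1-\omega$. Choose $g$ with $g_1=1$ and $\eta>0$ such that $E(g)+\eta<1-\kappa$. The multiplier $\rho$ in (2.10) satisfies

$$|\rho|^2-1-\kappa|1-\rho|^2=\varepsilon^2\big(1-\kappa-E(g)-\eta\big)+O(\varepsilon^4)>0$$

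for small $\varepsilon$. Thus (1.1) fails.

(ii) Start from the first example in Step 3 above, in which $\zeta_1U_{n,2}=I$ for $n\ge N$. Replace $S_1$ by

$$S_1y=\zeta_1y+\frac\delta{\gamma_1}G(\zeta_1y).$$

Since $|\kappa_1+(1-\kappa_1)\zeta_1|<1$, the mapping $\kappa_1I+(1-\kappa_1)S_1$ is a strict contraction for small $\delta$, independently of $G$. Hence $S_1$ is $\kappa_1$-strict and $F(S_1)=\{0\}$. Substitution in (1.2) gives $W_n=I+\delta G$. For the last assertion, take $Gx=\operatorname{dist}(x,Z)\,u$ with $\|u\|=1$. □

If $\kappa_k\ne0$ for all $k\ge2$, condition (C1) says that all the numbers

$$\Delta_2=J_{2,2},\qquad\Delta_{k+1}=J_{k+1,k+1}-\frac{\gamma_{k+1}\kappa_k^2}{\Delta_k}$$

are positive. Indeed, these are the pivots of $J'$, and (2.2) excludes a nonzero finitely supported null vector: apply it just after the last nonzero entry. The following tests are simpler.

**Corollary 3.3.** (i) *If $\gamma_kL_{k-1}L_k\le1$ for all $k\ge2$, then (C1) holds and $\omega\ge1/(\gamma_1L_1)$.*

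(ii) *If $J'\ge0$, then*

$$(1+\kappa_l)\,\gamma_{l+1}\cdots\gamma_j\prod_{l<k<j}L_k^2\le1-\kappa_j\qquad(1\le l<j).$$

*Proof.* For real $g$, we have

$$\Gamma_kE_k(g)-\Big(\frac{g_k^2}{L_k}-L_kg_{k+1}^2\Big)=\begin{cases}\kappa_kL_k^{-1}(g_k+L_kg_{k+1})^2,&\kappa_k>0,\\ |\kappa_k|(g_k-g_{k+1})^2,&\kappa_k\le0.\end{cases}$$

Under the hypothesis of (i), dividing by $\Gamma_k$ and summing gives $E(g)\ge g_1^2/(\gamma_1L_1)$. Also $J_{2,2}\ge L_2^{-1}-\gamma_2L_1\ge0$. The first of these two inequalities is strict unless $\kappa_1=\kappa_2=0$, and then the second is strict.

For (ii), take $g$ supported on $\{l+1,\dots,j\}$ with $g_{l+1}=1$. For $l<k<j$, set $g_{k+1}=-g_k/L_k$ if $\kappa_k>0$, and $g_{k+1}=g_k$ otherwise. Only $E_l(g)$ and $E_j(g)$ can be nonzero, and $E(g)\ge0$ is the stated inequality. □

**Corollary 3.4.** *Let $\theta_k=0$, $\mu_k=\mu\in(0,1)$, and $\gamma_k=\gamma\in(0,1)$ for all $k$. Put $L=(1+\mu)/(1-\mu)$.*

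(i) *If $\gamma\le L^{-2}$, then for every family $W$ exists, $F(W)=\bigcap_kF(T_k)$, and $W$ is $(1-\omega)$-strict. Here $\omega\ge L$ is the larger root of*

$$\gamma\omega^2-\big(1-\mu+\gamma(1+\mu)\big)\omega+1=0.\tag{3.3}$$

(ii) *If $\gamma>L^{-2}$, the conclusion of Theorem 3.2(ii) holds.*

(iii) *The limit $W$ exists for every family if and only if $\gamma<L^{-1}$.*

(iv) *For a fixed $n\ge3$, the identity $F(W_n)=\bigcap_{k\le n}F(T_k)$ holds for every family if and only if*

$$1-\mu-\gamma(1+\mu)\ge2\mu\sqrt\gamma\cos\frac\pi n.\tag{3.4}$$

*Proof.* (i) Corollary 3.3 gives (C1) and $\omega\ge1/(\gamma L)\ge\gamma^{-1/2}\ge L$. Since (C2) holds, Theorems 3.1 and 3.2 apply. Separating $E_1$ from the remaining terms gives

$$\gamma\omega=\inf_{t\in\mathbb R}\big(1-\mu+2\mu t+(\omega-1-\mu)t^2\big)=1-\mu-\frac{\mu^2}{\omega-1-\mu}.$$

This is (3.3). Its roots have product $1/\gamma$, so $\omega$ is the larger one.

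(ii) The inequality in Corollary 3.3(ii) fails when $j-l$ is large.

(iii) Each $T_k$ is $L$-Lipschitz, so

$$\|U_{n+1,k}x-U_{n,k}x\|\le(\gamma L)^{n+1-k}\gamma(1+L)\|x-q\|,\qquad k\le n+1.\tag{3.5}$$

Equality holds for $T_k=-LI$ and $q=0$.

(iv) The section of $J$ with indices $2,\dots,n$ is a tridiagonal Toeplitz matrix. Its least eigenvalue is the left side of (3.4) minus the right side. This eigenvalue is simple, with eigenvector $\big((-1)^k\sin((k-1)\pi/n)\big)_{k=2}^n$. If it is negative, Lemma 2.5 gives a counterexample.

Otherwise, let $W_nx=x$ and $v=v^n(x)$. By Lemma 2.2, $E(v)=0$ and every inequality (2.4) with $x'=q$ is an equality. If $v\ne0$, the form of the eigenvector gives $v_2\ne0$, $D_2(v)=0$, and $v_3=tv_2$ with $t<0$. The calculation (2.7)–(2.9), with $l=1$ and $j=2$, gives $t=0$ instead. Hence $v=0$, and (2.3) completes the proof. □

We turn to a real Banach space $X$. In view of Lemma 2.1, call $T$ *$\mu$-strict* if $\mu I+(1-\mu)T$ is nonexpansive, and define families on closed convex subsets of $X$ accordingly. Say that $X$ has the *chord property* if there is $c\in(0,1)$ such that

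$$d\ne0,\ \ \|x+d\|\le\|x\|\quad\Longrightarrow\quad t\mapsto\|x+td\|\text{ is strictly decreasing on }[0,c].\tag{3.6}$$

This keeps the point of least norm on a chord of the unit sphere a fixed proportion away from both ends. The condition is close in spirit to Benoist's quasisymmetric convexity [10].

**Theorem 3.5.** *Let $X$ be a real Banach space and $\mu\in(0,1)$. Take $\mu_k=\mu$, $\theta_k=0$, and $\gamma_k=\gamma$ in (1.2). The following are equivalent.*

(i) *$X$ has the chord property.*

(ii) *There is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and every family in $X$, the limit $W$ exists and $F(W)=\bigcap_kF(T_k)$.*

(iii) *For some $\gamma\in(0,1)$, all linear $\mu$-strict mappings $T_1,T_2:X\to X$ satisfy $F(W_2)=F(T_1)\cap F(T_2)$.*

*Proof.* Put $\tau=\gamma/(1-\mu)$. Taking $T_k=I$ for $k\ge3$ shows that (ii) implies (iii).

*Step 1 ((iii) implies (i)).* Let $d\ne0$ and $\|x+d\|\le\|x\|$. Suppose also that $\|x+\mu\tau d\|\le\|x+\tau d\|$. By the Hahn–Banach theorem, there are linear mappings $N_1,N_2$ of norm at most one with

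$$N_2x=x+d,\qquad N_1(x+\tau d)=x+\mu\tau d.$$

For $T_k=(N_k-\mu I)/(1-\mu)$, we get $W_2x=x\ne T_2x$, contrary to (iii). Hence $\|x+\mu\tau d\|>\|x+\tau d\|$. By convexity, (3.6) holds with $c=\min\{\mu\tau,1/2\}$.

*Step 2 (an estimate for the norm).* Assume (i). Let $\|x\|=1$, and choose $f\in X^*$ with $\|f\|=f(x)=1$. On $\ker f$, the function $\psi(h)=\|x+h\|-1$ is convex and nonnegative. By (3.6), it vanishes only at zero. We claim that for each $\varepsilon>0$ there is $t_0>0$, depending only on $c$ and $\varepsilon$, such that

$$\psi(th)\le\varepsilon|t|\psi(h)\qquad(h\in\ker f,\ \|h\|\le2,\ |t|\le t_0).\tag{3.7}$$

First, $\psi(-ch)\le\psi(h)$ for every $h\in\ker f$. Otherwise (3.6) applies to the segment from $x-ch$ to $x+h$, although the norm on that segment is least at the parameter $c/(1+c)<c$.

Next, let $0<\|h\|\le2$ and $\delta=c/6$. Let $\ell$ be the affine function agreeing with $\|x+sh\|$ at $s=-\delta$ and $s=1$. Then $1\le\ell\le3$ on $[-\delta,1]$. As $s$ increases through this interval, $(x+sh)/\ell(s)$ traverses a chord of the unit sphere. Its parameter on the chord is

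$$\frac{s+\delta}{1+\delta}\cdot\frac{\ell(1)}{\ell(s)},$$

which is at most $c$ for $s\le\delta$. Thus (3.6) gives $\|x+\delta h\|/\ell(\delta)<1/\ell(0)$. The slope of $\ell$ is at most $\psi(h)/(1+\delta)$, so

$$\psi(\delta h)\le\frac{\ell(\delta)-\ell(0)}{\ell(0)}\le\frac\delta{1+\delta}\psi(h).$$

Iteration and convexity give $\psi(th)\le t(1+\delta)^{-m}\psi(h)$ for $0\le t\le\delta^m$. Since $\psi(-th)\le\psi(th/c)$, choosing $m$ large and $t_0=c\delta^m$ proves (3.7).

*Step 3 ((i) implies (ii)).* Take $\varepsilon=(1-\mu)/4$ and $L=(1+\mu)/(1-\mu)$. Let $\gamma$ be so small that

$$8\tau\le t_0,\qquad\gamma L<1,\qquad\frac{\gamma(1+L)}{1-\gamma L}\le\frac12.$$

Estimate (3.5) remains valid in $X$, so all the limits $\lim_nU_{n,k}x$ exist.

Suppose $Wx=x\ne q$. After translating and scaling, we may assume $q=0$ and $\|x\|=1$. Put

$$d_k=\lim_nU_{n,k}x-x,\qquad z_k=\mu d_{k+1}+d_k/\tau.$$

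Then $d_1=0$ and $\|d_k\|\le1/2$. The mapping $\mu I+(1-\mu)T_k$ sends $x+d_{k+1}$ to $x+z_k$, so

$$\|x+z_k\|\le\|x+d_{k+1}\|\le2.\tag{3.8}$$

Let $f$ be as in Step 2. Put $Pd=d-f(d)x$ and $\Phi(d)=\|x+d\|-1-f(d)$. By (3.8),

$$\Phi(z_k)-\Phi(d_{k+1})\le(1-\mu)f(d_{k+1}-d_k/\gamma).$$

After multiplication by $\gamma^k$, the right sides sum to zero. Therefore

$$\sum_{k\ge1}\gamma^k\Phi(z_k)\le\sum_{k\ge1}\gamma^k\Phi(d_{k+1}).\tag{3.9}$$

Set $g_k=Pz_k/2$ and $h_k=2Pd_k$. Both have norm at most $2$. The function $s\mapsto\|sx+Pd\|-s$ is nonincreasing and equals $\Phi(d)$ at $s=f(x+d)$. Since $f(x+z_k)\le2$ and $f(x+d_k)\ge1/2$, we obtain

$$\Phi(z_k)\ge2\psi(g_k),\qquad\Phi(d_k)\le\tfrac12\psi(h_k).$$

Writing $\Sigma=\sum_{k\ge1}\gamma^k\psi(h_{k+1})$, we deduce from (3.9) that $\sum_{k\ge1}\gamma^k\psi(g_k)\le\Sigma/4$.

On the other hand, $h_k=\tau(4g_k-\mu h_{k+1})$. Convexity and (3.7) give

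$$\psi(h_k)\le\tfrac12\psi(8\tau g_k)+\tfrac12\psi(-2\mu\tau h_{k+1})\le\varepsilon\tau\big(4\psi(g_k)+\psi(h_{k+1})\big).$$

Multiply by $\gamma^k$ and sum, using $h_1=0$. This yields $\gamma\Sigma\le2\varepsilon\tau\Sigma=\gamma\Sigma/2$. Hence $\Sigma=0$, and $d_k=s_kx$ with $|s_k|\le1/2$.

Now (3.8) gives $s_k\le\gamma s_{k+1}$. Since $s_1=0$, we have $0\le s_k\le\gamma^ms_{k+m}\to0$ as $m\to\infty$. Thus every $d_k$ vanishes, and $T_kx=x$ for all $k$. □

*Remark 3.6.* The spaces $L^p$, $1<p<\infty$, have the chord property. To see this, let $x,d$ be as in (3.6), and let $u=x+t_*d$ minimize the norm on their line, so that $t_*>0$. The usual scalar Taylor estimate shows that $\|u\pm td\|^p-\|u\|^p$ is comparable, with constants depending only on $p$, to

$$V(t)=\int t^2|d|^2(|u|+t|d|)^{p-2},\qquad t>0.$$

If $t_*\le1/2$, it follows that $V(1-t_*)\le K_pV(t_*)$. Since $V(t)/t$ is nondecreasing, $t_*\ge1/(1+K_p)$.

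Uniform convexity and uniform smoothness together do not suffice. Take a smooth, strictly convex norm on $\mathbb R^2$ whose unit circle near $(0,1)$ is the graph of $1-s^2$ for $s\le0$ and of $1-s^4$ for $s\ge0$. On the horizontal chord from $s=-\varepsilon^2$ to $s=\varepsilon$, the norm is least at the parameter $\varepsilon/(1+\varepsilon)$. In this space no constant weight can replace (1.3).

*Remark 3.7.* The results above relate to earlier work as follows.

(i) Under (1.3), all $\kappa_k$ are nonpositive and (C1) holds by Corollary 3.3. Thus Theorem 3.1 contains the Hilbert space form of the W-mapping lemmas used in [1–4]. For $\kappa_k\equiv0$, condition (C2) is the criterion of [5, Proposition 3.3], and (2.5) with $l=1$ is the descent inequality of [5, Theorem 3.1].

(ii) For finitely many mappings and in nondegenerate cases, the fixed point identity and the upper bound in Theorem 3.2(i) can also be obtained by applying the composition rules of [6–8] level by level. The contributions here are the necessity statements, the boundary cases, the criterion for the infinite limit, and Theorems 3.2(ii) and 3.5.

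## 4. Application

We return to the scheme of [4]. It combines the extragradient-like step of Ceng, Hadjisavvas, and Wong [11] with the shrinking projection method of Takahashi, Takeuchi, and Kubota [12].

Let $A:C\to H$ be monotone and $K$-Lipschitz, with $K>0$. Let $B:C\to H$ satisfy $\langle Bx-By,x-y\rangle\ge\sigma\|Bx-By\|^2$ for some $\sigma>0$. Let $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$. We assume that, for $r>0$ and $x\in H$, there is a unique $u=R_rx\in C$ such that

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle\ge0\qquad(y\in C),\tag{4.1}$$

and that $R_r$ is firmly nonexpansive. This is the property of $\Theta$ and $\varphi$ stated in [4, Lemma 2.6].

Given a family, let $\Omega$ be the set of its common fixed points $q$ which satisfy

$$\langle Aq,y-q\rangle\ge0,\qquad\Theta(q,y)+\varphi(y)-\varphi(q)+\langle Bq,y-q\rangle\ge0\qquad(y\in C).$$

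The second condition is equivalent to $q=R_r(q-rBq)$. The set $\Omega$ is closed and convex, and we assume that it is nonempty.

Starting from $x_0\in H$, $C_1=C$, and $x_1=P_Cx_0$, define

$$\begin{aligned}u_n&=R_{r_n}(x_n-r_nBx_n),\qquad p_n=P_C(u_n-\lambda_nAu_n),\\ y_n&=(1-s_n)u_n+s_np_n,\qquad t_n=P_C(u_n-\lambda_nAy_n),\\ w_n&=\beta_nx_n+(1-\beta_n)t_n,\qquad z_n=\alpha_nx_n+(1-\alpha_n)W_nw_n,\\ C_{n+1}&=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2+3(1-s_n)b^2\|Au_n\|^2\},\\ x_{n+1}&=P_{C_{n+1}}x_0.\end{aligned}\tag{4.2}$$

Call the data *admissible* if the assumptions above hold and:

(a) $\alpha_n,\beta_n,s_n\in[0,1]$, $\limsup\alpha_n<1$, $\limsup\beta_n<1$, and $s_n\to1$;

(b) $0<\inf\lambda_n\le\sup\lambda_n\le b<1/K$ and $0<\inf r_n\le\sup r_n<2\sigma$.

**Theorem 4.1.** *Fix $\mu_k,\theta_k\in[0,1)$ and $\gamma_k\in(0,1)$. The sequence (4.2) is well defined and converges strongly to $P_\Omega x_0$ for all admissible data if and only if $J\ge0$. For $\theta_k=0$, $\mu_k=\mu\in(0,1)$, and $\gamma_k=\gamma$, this condition is*

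$$\gamma\le\Big(\frac{1-\mu}{1+\mu}\Big)^2.$$

*Proof.* Assume $J\ge0$ in Steps 1–3, which follow the outline of [4]. Each $W_n$ is nonexpansive by Theorem 3.2. Condition (C1) also holds: otherwise $J_{2,2}=0$, which would force $\kappa_1=\kappa_2=0$ and then $\gamma_2=1$.

*Step 1 ($\Omega\subset C_n$).* Let $q\in\Omega$ and omit the index $n$. Firm nonexpansiveness of $R_r$ gives

$$\begin{aligned}\|u-q\|^2&\le\|x-q-r(Bx-Bq)\|^2-\|x-u-r(Bx-Bq)\|^2\\ &\le\|x-q\|^2-\Big(1-\frac r{2\sigma}\Big)\|x-u\|^2.\end{aligned}$$

Since $\langle Ay,y-q\rangle\ge0$, the projection inequality for $t$ gives

$$\|t-q\|^2\le\|u-q\|^2-\|u-t\|^2-2\lambda\langle Ay,t-p\rangle-2\lambda(1-s)\langle Ay,p-u\rangle.$$

The projection inequality for $p$ and the Lipschitz bound give

$$-\lambda\langle Ay,t-p\rangle\le\langle p-u,t-p\rangle+bK\|p-u\|\,\|t-p\|.$$

Monotonicity and $\|p-u\|\le\lambda\|Au\|$ give $-\lambda\langle Ay,p-u\rangle\le b^2\|Au\|^2$. Consequently,

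$$\|t-q\|^2\le\|u-q\|^2-(1-bK)\big(\|u-p\|^2+\|p-t\|^2\big)+2(1-s)b^2\|Au\|^2.$$

Put

$$\varepsilon_n=3(1-s_n)b^2\|Au_n\|^2,\qquad Q_n=\|x_n-u_n\|^2+\|u_n-p_n\|^2+\|p_n-t_n\|^2.$$

By convexity and nonexpansiveness of $W_n$, there is $c>0$, independent of $n$, such that

$$\|z_n-q\|^2\le\|x_n-q\|^2-c(1-\alpha_n)(1-\beta_n)Q_n+\varepsilon_n.\tag{4.3}$$

Induction shows that the closed convex sets $C_n$ contain $\Omega$. Thus the sequence is well defined.

*Step 2 (strong convergence).* The numbers $\|x_n-x_0\|$ are nondecreasing and bounded by $\operatorname{dist}(x_0,\Omega)$. For $m\ge n$,

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$

Hence $x_n\to x^*$ for some $x^*\in C$. The sequence $(u_n)$ is bounded, so $\varepsilon_n\to0$. Since $x_{n+1}\in C_{n+1}$, we obtain $z_n\to x^*$. Now (4.3) gives $Q_n\to0$. Therefore $u_n,p_n,t_n,w_n$, and $W_nw_n$ all converge to $x^*$.

*Step 3 ($x^*=P_\Omega x_0$).* Theorem 3.1(i), applied to $(w_n)$, gives $T_kx^*=x^*$ for every $k$. Passing to a subsequence with $\lambda_n\to\lambda>0$ gives $x^*=P_C(x^*-\lambda Ax^*)$. By (4.1),

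$$u_n=R_1\Big(u_n+\frac{x_n-u_n}{r_n}-Bx_n\Big),$$

so $x^*=R_1(x^*-Bx^*)$. Thus $x^*\in\Omega$. Since $\|x^*-x_0\|\le\operatorname{dist}(x_0,\Omega)$, we have $x^*=P_\Omega x_0$.

*Step 4 (necessity).* Suppose that $J\ge0$ fails. The proof of Theorem 3.2(i) gives a family on $C=H=\mathbb C$ whose only common fixed point is $0$, with $W_n=\rho_nI$ for all $n$ and $|\rho_N|>1$ for some $N$.

Take $A=B=0$, $\Theta=\varphi=0$, $s_n=1$, $\beta_n=0$, and $x_0=1$. Then $\Omega=\{0\}$ and $z_n=\nu_nx_n$, where $\nu_n=\alpha_n+(1-\alpha_n)\rho_n$. Set $\alpha_n=0$ for $n\ge N$. For $n<N$, choose $\alpha_n\in[0,1)$ so that either $\nu_n=1$ or $|\nu_n|\ne1$.

If $0$ is an interior point of $C_n$, then $x_n\ne0$. The next constraint then either keeps $0$ in the interior or excludes it, and it excludes $0$ when $|\nu_n|>1$. Hence one of the closed sets $C_2,\dots,C_{N+1}$ does not contain $0$. The sequence either ceases to be defined or fails to converge to $0$.

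The assertion for constant parameters follows from Corollaries 3.3 and 3.4. □

*Remark 4.2.* Condition (1.3) implies $J\ge0$ by Corollary 3.3(i), so Theorem 4.1 contains [4, Theorem 3.1]. Condition (C2) is not needed, so the scheme can converge even when $W$ does not exist. For nonexpansive families, this phenomenon was observed for a viscosity method in [5].
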